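# Exact Recovery with Smooth, Strongly Convex Cost-Functions: A Construction and Matching Lower Bounds for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that, under a rank condition, the minimizers of a smooth cost-function satisfy weak constraints (vanishing entries, constant regions) only for a negligible set of data. We show that this set can contain all noise-free data, even with far fewer data than unknowns. We construct a regularization term $\Phi$, independent of the entries of $A$, with the following property. Under a restricted eigenvalue condition and a bound on $\|A\|$, the cost $\|Ax-y\|^2+\beta\Phi(x)$ is strongly convex, has a Lipschitz gradient, and recovers every $k$-sparse $x\in\mathbb R^p$ exactly from $y=Ax$. With high probability, $q\ge Ck\ln^2(ep/k)$ Gaussian measurements suffice, and the condition number has the optimal order $p/q$. A non-smooth variant, also strongly convex, returns the least-squares estimate on the true support when the nonzero entries dominate the noise. The second logarithm is necessary. If $k\ge2$ and $q\le ck\ln^2(ep/k)$, then with probability at least $1-e^{-q}$ no finite regularization term invariant under signed permutations gives a convex cost with exact recovery. The construction also applies to piecewise constant images observed at random frequencies.

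**Keywords:** compressed sensing, convexity-preserving regularization, inverse problems, lower bounds, weak constraints

## 1. Introduction

An unknown $x\in\mathbb R^p$ is to be estimated from data $y\in\mathbb R^q$ by minimizing

$$f(x,y)=\|Ax-y\|^2+\beta\Phi(x),\tag{1}$$

where $\beta>0$ and $\Phi:\mathbb R^p\to\mathbb R$. Prior knowledge is expressed by linear operators $G_i:\mathbb R^p\to\mathbb R^d$, $i=1,\dots,r$, most of which vanish at $x$. Following [16], put

$$\ell(x)=\{i:G_ix=0\},\qquad K_L=\{x:G_ix=0,\ \forall i\in L\}.$$

For $1\le k\le r$, let $\Sigma_k$ be the union of all $K_L$ with $\#L^c\le k$. In the *sparse case*, $r=p$ and $G_ix=x_i$. When the $G_i$ are discrete gradients, $\Sigma_k$ consists of piecewise constant images.

Nikolova [16] proved that suitable non-smooth cost-functions have minimizers in $K_L$ for open sets of data. She also proved that twice differentiable ones, under rank and regularity conditions, do so only for negligible sets. The noise-free data $A\Sigma_k$ are themselves usually negligible, so the second result leaves them undecided.

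**Definition 1.** The cost-function $f$ is *exact with threshold* $\lambda_0\ge0$ if every $x\in\Sigma_k$ whose nonzero $\|G_ix\|$ all exceed $\lambda_0$ is the unique minimizer of $f(\cdot,Ax)$. It is *exact* if this holds for some $\lambda_0$.

*We ask whether an exact cost-function can be convex, or even smooth and strongly convex, when $q\ll p$ and $\Phi$ is not tailored to $A$, and how many data this takes.*

In the sparse case, a convex $\Phi$ is never exact when $q<p$ (Remark 1). On the other hand, convexity of $f$ forces $\Phi$ to be convex along $\ker A$, a subspace of almost full dimension. We show that these requirements can be reconciled. For Gaussian $A$, $k\ge2$, and $\Phi$ invariant under signed permutations, the necessary and sufficient number of data has order $k\ln^2(ep/k)$. Minimizing the $\ell_1$ norm under the strong constraint $Ax=y$ takes only order $k\ln(ep/k)$ [10].

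Earlier work obtains parts of this conclusion.

- Non-convex potentials remove the bias on large entries [9, 21]. Under restricted curvature conditions, the resulting programs can have a unique stationary point, equal to the least-squares estimate on the true support [13]. These programs remain non-convex. Limitations of convex penalties are studied in [7].
- Balancing a non-convex $\Phi$ against the data term goes back to [4, 15]. For non-injective $A$, the penalties of [1, 12, 19] keep $f$ convex, but they are non-smooth and are built from $A$.
- The quadratic envelope studied in [6] is independent of $A$ and vanishes on $\Sigma_k$. It is the closest antecedent of our construction, but it does not make $f$ convex (Example 1).
- Strongly convex, non-smooth programs with the constraint $Ax=y$ appear in [11]. Lipschitz decoders are obtained by extension theorems in [8].

We know of no earlier penalty that is independent of $A$ and makes (1) both convex and exact for $q\ll p$, and of no earlier lower bound for this problem with two logarithms.

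### Organization of the Paper

Section 2 introduces the regularization term. Section 3 establishes convexity and exactness, and Section 4 gives the lower bounds. Images are treated in Section 5, and Section 6 concludes. All proofs are in the Appendix.

### Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $e_i$ for the canonical basis vectors. We put $\|Gu\|^2=\sum_i\|G_iu\|^2$ and $\|Gu\|_1=\sum_i\|G_iu\|$. Convexity and smoothness of $f$ refer to its first variable. A function is *convex along* $u$ if it is convex on every line with direction $u$. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Its *condition number* is the Lipschitz constant of its gradient divided by its modulus of strong convexity. A *Gaussian matrix* with $q$ rows has independent $\mathcal N(0,1/q)$ entries.

## 2. A Regularization Term with a Variable Threshold

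Put

$$\varepsilon=\frac kr,\qquad \Lambda=\ln\Big(1+\frac1\varepsilon\Big),\qquad \theta(t)=\frac1\Lambda\ln\Big(1+\frac t\varepsilon\Big).$$

The function $\theta$ is concave, with $\theta(0)=0$ and $\theta(1)=1$. Define a potential $\phi$ on $\mathbb R_+$ by $\phi(0)=0$ and

$$\phi'(t)=\begin{cases}1+\theta(t)-2t,&0\le t\le1,\\0,&t\ge1.\end{cases}\tag{2}$$

Since $t\le\theta(t)\le1$ on $[0,1]$, we have $0\le\phi'\le2$ and $1/2\le\phi(1)\le1$.

**Definition 2.** For $\lambda_0\ge0$, let

$$\Phi(x)=\sup_{\lambda>\lambda_0}\Phi_\lambda(x),\qquad 
\Phi_\lambda(x)=\lambda^2\Big[\sum_{i=1}^r\phi\Big(\frac{\|G_ix\|}{\lambda}\Big)-k\phi(1)\Big].\tag{3}$$

Up to a constant, each $\Phi_\lambda$ is a regularization term of the kind studied in [16]. The supremum raises the threshold when too many $G_ix$ are large. The proof of Lemma 1 shows that $\Phi_\lambda(x)$ is concave in $\lambda^2$, so $\Phi(x)$ can be evaluated by bisection.

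**Lemma 1.** *The function $\Phi$ in (3) is finite and continuous. For all $x,u\in\mathbb R^p$, the function*

$$\tau\mapsto\Phi(x+\tau u)+\tau^2\Big(\|Gu\|^2-\frac{\|Gu\|_1^2}{6k\Lambda}\Big)\tag{4}$$

*is convex. If $\lambda_0=0$, then $\Phi\ge0$ and its zero set is $\Sigma_k$.*

Thus $\Phi$ is convex along every $u$ for which $Gu$ is sufficiently spread out. The term $\theta$ is responsible for this. It uses the strong convexity of negative entropy in the $\ell_1$ norm, familiar from mirror descent [3].

**Example 1.** In the sparse case, replace $\theta(t)$ by $t$ and take $\lambda_0=0$. Then $\phi$ is the potential of [21]. Up to a factor, (3) becomes the quadratic envelope of [6], namely the squared $k$-support norm [2] minus $\|x\|^2$. If $k<p$, then near $(1,\dots,1)$ it equals $\|x\|_1^2/(2k)-\|x\|^2/2$. This is strictly concave in every direction whose entries sum to zero. So $f$ is non-convex as soon as $p\ge q+2$.

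## 3. Convex Cost-Functions That Are Exact

We use two assumptions. The first is a restricted eigenvalue condition of the type used in [13].

**H1.** For every $u\in\mathbb R^p$,
$$\|Au\|^2\ge4\beta\Big(\|Gu\|^2-\frac{\|Gu\|_1^2}{12k\Lambda}\Big).$$

**H2.** The quadratic form $Q(u)=\frac12\|Au\|^2+\beta\|Gu\|^2$ is positive definite.

### 3.1. Non-Smooth Cost-Functions

**Theorem 1.** *Assume H1 and H2, and let $f$ be given by (1) and (3).*

*(i) For every $y$, the function $f(\cdot,y)-Q$ is convex on $\mathbb R^p$. Hence $f(\cdot,y)$ has a unique minimizer $\mathcal X(y)$.*

*(ii) The cost-function $f$ is exact with threshold $\lambda_0$.*

*(iii) Let $\lambda_0>0$ and $\#L^c\le k$, and let $x^L$ minimize $\|Ax-y\|$ over $K_L$. Suppose that*

- *(a) $\|G_ix^L\|>\lambda_0$ for all $i\in L^c$;*
- *(b) $2A^T(y-Ax^L)=\sum_{i\in L}G_i^Tv_i$ for some vectors with $\|v_i\|<\beta\lambda_0$.*

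*Then $\mathcal X(y)=x^L$. The data satisfying (a) and (b) form an open set.*

On this open set the weak constraints hold, as in [16, Theorem 2], and the remaining parameters suffer no shrinkage.

### 3.2. Smooth Cost-Functions

Take $\lambda_0=0$ in (3) and form the Moreau envelope

$$\Phi^\gamma(x)=\min_z\big\{\Phi(z)+\gamma\|x-z\|^2\big\}.\tag{5}$$

**Theorem 2.** *Assume H1, H2 and $\beta\gamma\ge2\|A\|^2+\beta\|G\|^2$. Put $f(x,y)=\|Ax-y\|^2+\beta\Phi^\gamma(x)$.*

*(i) The function $f(\cdot,y)-Q/2$ is convex. Moreover, $f(\cdot,y)$ is differentiable, and its gradient is Lipschitz with constant $2(\|A\|^2+\beta\gamma)$.*

*(ii) The minimizer function satisfies $\mathcal X(Ax)=x$ for every $x\in\Sigma_k$.*

*(iii) For all $y,y'$, we have $Q(\mathcal X(y)-\mathcal X(y'))\le8\|y-y'\|^2$.*

### 3.3. Application to Sparse Signals

We say that $A$ has the restricted isometry property $\mathrm{RIP}(s)$ if

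$$\tfrac12\|u\|^2\le\|Au\|^2\le\tfrac32\|u\|^2$$

for every $u$ with at most $s$ nonzero entries. The next lemma is standard.

**Lemma 2.** *If $A$ has $\mathrm{RIP}(s)$, then*

$$\|u\|^2\le4\|Au\|^2+\frac{15}s\|u\|_1^2,\qquad\forall u\in\mathbb R^p.\tag{6}$$

*In the sparse case, H1 and H2 therefore hold with $\beta=1/16$ whenever $s\ge180k\Lambda$.*

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. In the sparse case, let $A$ be Gaussian with*

$$Ck\ln^2(ep/k)\le q\le p.$$

*Take $\beta=1/16$ and $\gamma=300p/q$. With probability at least $1-3e^{-cq}$, the assumptions of Theorems 1 and 2 hold, and the cost-function of Theorem 2 has condition number at most $900p/q$.*

Both regularization terms are symmetric and depend only on $p,q,k$ and $\lambda_0$.

**Example 2 (Gaussian noise).** In the sparse case, let $A$ have $\mathrm{RIP}(s)$ with $s\ge180k\Lambda$, and let $\beta=1/16$. Suppose that $y=Ax+n$ with $n\sim\mathcal N(0,\sigma^2I)$, where $x\in\Sigma_k$ has nonzero entries of modulus at least $83\sigma\sqrt{\ln p}$. Choose $\lambda_0=80\sigma\sqrt{\ln p}$. With probability at least $1-1/p$, the minimizer in Theorem 1 is the least-squares estimate on the support of $x$.

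### 3.4. Commentary

The cost-function of Theorem 2 still obeys the conclusion of [16] for noisy data. If $\mathcal X(y)=x\in K_L$, then

$$2A^Ty=2A^TAx+\beta\nabla\Phi^\gamma(x).$$

Hence $A^Ty$ lies in a Lipschitz image of $K_L$, and such $y$ form a negligible set when $\dim K_L<\operatorname{rank}A$. Theorem 2 shows that these exceptional sets can contain $AK_L$ for all $L$ with $\#L^c\le k$ simultaneously. Exact recovery from noise-free data therefore needs neither a non-smooth nor a non-convex cost-function.

## 4. Lower Bounds

Throughout this section we consider the sparse case. The function $\Phi:\mathbb R^p\to\mathbb R$ is arbitrary, and $\beta$ is absorbed into it.

### 4.1. General Matrices

The first result shows that the order of the condition number in Theorem 3 is optimal, and that a Lipschitz gradient cannot be upgraded to a differentiable one.

**Proposition 1.** *Let $q<p$. Suppose that $f$ is strongly convex, has a Lipschitz gradient, and is exact with threshold $0$. Then its condition number is at least $4p/q-3$, and $\nabla\Phi$ is not differentiable at $0$.*

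The bound on the number of data requires no smoothness. It starts from the following consequences of exactness.

**Lemma 3.** *Let $f$ be convex and exact. Then $\Phi$ is continuous, convex along every vector of $\ker A$, and bounded above on $\Sigma_k$. Moreover, $\Phi(x)\le C(1+\|x\|^2)$ for some $C$, and $\ker A\cap\Sigma_k=\{0\}$.*

The main step is a maximum principle.

**Proposition 2.** *Let $k\ge2$ and $D\ge2$, and let $N\ge16$ be even. Suppose that $v^1,\dots,v^N\in\mathbb R^p$ have pairwise disjoint supports, all disjoint from $I=\{1,\dots,q+1\}\subset\{1,\dots,p\}$, and that*

$$Av^j=A(e_1-e_2),\qquad\|v^j\|_1\le D,\qquad k\ln N\ge64000\,D^2.\tag{7}$$

*Let $\Phi$ be continuous, symmetric and convex along every vector of $\ker A$, with $\Phi(x)\le C(1+\|x\|^2)$. If $\Phi\le0$ on $\Sigma_k$, then $\Phi\le0$ on $\mathbb R^p$.*

The proof is inspired by the dyadic martingales that obstruct uniform convexity in $\ell_1$ [17].

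### 4.2. Application to Gaussian Measurements

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $2\le k\le p$.*

*(i) Let $A$ be Gaussian with $q\le ck\ln^2(ep/k)$. With probability at least $1-e^{-q}$, no symmetric $\Phi$ makes $f$ both convex and exact, even if $\Phi$ is chosen after $A$.*

*(ii) Fix any $\Phi$ and any $\mu\in(0,1]$, and then draw a Gaussian $A$. Suppose that, with probability at least $1/2$, $f$ is exact and $f(\cdot,y)-\mu\|\cdot\|^2$ is convex. Then*

$$q\ge\frac{c\,k\ln^2(ep/k)}{\ln(2/\mu)}.$$

*(iii) Let $1\le s\le p$. If a single $\Phi$ makes $f$ convex and exact for every matrix with $p$ columns having $\mathrm{RIP}(s)$, then $s\ge ck\ln(ep/k)$.*

Parts (i) and (ii), the latter for fixed $\mu$, match Theorem 3 up to constants. Part (iii) matches Lemma 2.

### 4.3. Commentary

**Remark 1.** If $\Phi$ is convex and $f$ is exact, Lemma 3 bounds $\Phi$ above on the convex hull of $\Sigma_k$, which is $\mathbb R^p$. Then $\Phi$ is constant, and $A$ must be injective.

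**Remark 2.** Theorem 4 needs some restriction on how $\Phi$ depends on $A$. Suppose that $\|Au\|^2>\mu\|u\|^2$ for all nonzero $2k$-sparse $u$. For $2k\le p$, this is possible with $q=2k$ and some $\mu>0$. Put

$$\Phi(x)=-\inf_{z\in\Sigma_k}\big(\|A(x-z)\|^2-\mu\|x-z\|^2\big).$$

Then $f(\cdot,y)-\mu\|\cdot\|^2$ is a finite-valued supremum of affine functions. For $z\in\Sigma_k$ we have $f(x,Az)\ge\mu\|x-z\|^2$, with equality at $x=z$. So this tailored cost-function is strongly convex and exact.

## 5. Restoration of an Image from Fourier Data

Let $x$ be a periodic square image with $p$ pixels. Put $G_ix=([D_1x]_i,[D_2x]_i)$, where $D_1$ and $D_2$ are the forward differences. Let $F$ be a normalized partial Fourier matrix with $\mathrm{RIP}(s)$, where $s\ge180k\Lambda$. With high probability, $O(k\ln^5p)$ random frequencies suffice [18]. Let $Ax$ consist of the real and imaginary parts of $Fx$, together with the mean of $x$.

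As in [5], we use the fact that $D_j$ is a Fourier multiplier. Its symbol is bounded by $2$, so $\|FD_ju\|\le2\|Au\|$. Apply (6) to $D_1u$ and $D_2u$, and note that $\|D_1u\|_1^2+\|D_2u\|_1^2\le\|Gu\|_1^2$. This gives

$$\|Gu\|^2\le32\|Au\|^2+\frac{15}s\|Gu\|_1^2.$$

Thus H1 holds with $\beta=1/128$, and H2 holds because the mean is observed. By Theorem 2, one smooth, strongly convex cost-function restores exactly, from noise-free data, every image with at most $k$ nonzero gradients. By Theorem 1, its non-smooth counterpart keeps the constant regions under small noise and fits their levels by least squares, provided the nonzero gradients exceed $\lambda_0>0$.

## 6. Conclusion

A fixed regularization term can make an underdetermined least-squares problem smooth, strongly convex and exact on sparse signals. For Gaussian measurements, symmetric terms and $k\ge2$, the required number of data has order $k\ln^2(ep/k)$. In that regime the best condition number has order $p/q$. We have not optimized the constants. We leave open whether a specially designed matrix can avoid the second logarithm with a symmetric term, and whether the dependence on $\mu$ in Theorem 4(ii) can be removed.

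## Appendix

**Proof of Lemma 1.** We have $\Phi_\lambda(x)\le2\lambda\|Gx\|_1-k\lambda^2/2$. So, locally in $x$, the supremum in (3) can be restricted to a bounded range of $\lambda$. On that range the $\Phi_\lambda$ are uniformly Lipschitz. Hence $\Phi$ is finite and continuous.

Put $\psi(t)=2\phi(t)-t\phi'(t)$. On $(0,1)$, concavity of $\theta$ gives $\psi'=1+\theta-t\theta'\ge1$. On $[1,\infty)$, $\psi$ is constant. Thus $\psi$ is nondecreasing and $\psi(t)\ge\min(t,1)$. With $t_i=\|G_ix\|/\lambda$,

$$\frac{\partial\Phi_\lambda(x)}{\partial(\lambda^2)}=\frac12\sum_i\psi(t_i)-k\phi(1),\tag{8}$$

which is nonincreasing in $\lambda$.

Suppose that $\lambda_0>0$. Fix $x$, and let $\lambda\ge\lambda_0$ maximize $\Phi_\lambda(x)$. The derivative (8) is nonpositive there, so $\sum_i\min(t_i,1)\le2k$. Writing $\delta(t)=\Lambda(\min(t,1)+\varepsilon)$, we obtain

$$\sum_i\delta(t_i)\le3k\Lambda.\tag{9}$$

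At $\|z\|=t\notin\{0,1\}$, every eigenvalue of the Hessian of $z\mapsto\phi(\|z\|)$ is either $\phi''(t)$ or $\phi'(t)/t$. Both are at least $1/\delta(t)-2$. For $t<1$ this follows from $\theta(t)/t\ge\theta'(t)=1/\delta(t)$. For $t>1$ it follows from $1/\delta(t)=\theta'(1)\le1$.

The function $\phi(\|\cdot\|)$ has a locally Lipschitz gradient away from $0$, and $\delta$ is continuous. The same bound therefore holds for lower second symmetric derivatives at $t=1$. At $t=0$ these derivatives equal $+\infty$ in every nonzero direction, since $\phi'(0^+)=1$.

Now $\Phi\ge\Phi_\lambda$, with equality at $x$. By the Cauchy–Schwarz inequality and (9),

$$\begin{aligned}
\liminf_{\tau\to0}\frac{\Phi(x+\tau u)+\Phi(x-\tau u)-2\Phi(x)}{\tau^2}
&\ge\sum_i\frac{\|G_iu\|^2}{\delta(t_i)}-2\|Gu\|^2\\
&\ge\frac{\|Gu\|_1^2}{3k\Lambda}-2\|Gu\|^2.
\end{aligned}$$

A continuous function on $\mathbb R$ whose lower second symmetric derivative is everywhere nonnegative is convex (Schwarz's criterion). This proves that (4) is convex for $\lambda_0>0$. The case $\lambda_0=0$ follows by taking a pointwise limit.

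Finally, let $\lambda_0=0$. Since $\Phi_\lambda(x)\to0$ as $\lambda\to0$, we have $\Phi\ge0$. The bracket in (3) is nonpositive for all $\lambda$ if $x\in\Sigma_k$, and is positive for small $\lambda$ otherwise. $\square$

**Proof of Theorem 1.** (i) On the line $x+\tau u$, the function $f(\cdot,y)-Q$ is the sum of $\beta$ times (4), an affine function, and

$$\tau^2\Big(\frac12\|Au\|^2-2\beta\|Gu\|^2+\frac{\beta\|Gu\|_1^2}{6k\Lambda}\Big).$$

The last coefficient is nonnegative by H1. Existence and uniqueness of the minimizer follow from H2.

(iii) For $\lambda\ge\lambda_0$, condition (a) gives

$$\Phi_\lambda(x^L)\le\lambda^2\phi(1)(\#L^c-k)\le\lambda_0^2\phi(1)(\#L^c-k)=\Phi_{\lambda_0}(x^L).$$

Thus $\Phi\ge\Phi_{\lambda_0}$, with equality at $x^L$. By (a) and (b), the one-sided derivative of $f(\cdot,y)$ at $x^L$ in a direction $u$ is at least

$$\sum_{i\in L}\big(\beta\lambda_0\|G_iu\|-v_i^TG_iu\big)\ge0.$$

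By convexity, $x^L$ is the minimizer.

For $u\in K_L$ we have $\|Gu\|_1^2\le k\|Gu\|^2$. So H1 and H2 make $A$ injective on $K_L$, and $x^L$ depends linearly on $y$. The vector $A^T(y-Ax^L)$ always lies in $K_L^\perp$. The map $(v_i)\mapsto\sum_{i\in L}G_i^Tv_i$ is onto $K_L^\perp$, hence open. Therefore (a) and (b) define an open set of data.

(ii) If $\lambda_0>0$, apply (iii) with $y=Ax$, $L=\ell(x)$ and $v_i=0$. If $\lambda_0=0$, then $f\ge0$ and $f(x,Ax)=0$ on $\Sigma_k$, by Lemma 1. $\square$

**Proof of Theorem 2.** The quantity $f(x,y)-Q(x)/2$ is the minimum over $z$ of

$$\Big[\|Ax-y\|^2-\tfrac12Q(x)+\beta\gamma\|x-z\|^2-\|Az\|^2+Q(z)\Big]+\Big[\|Az\|^2+\beta\Phi(z)-Q(z)\Big].$$

The second bracket is convex by Theorem 1. The quadratic part of the first is

$$\tfrac34\|Ax\|^2-\tfrac12\|Az\|^2+\beta\|Gz\|^2-\tfrac\beta2\|Gx\|^2+\beta\gamma\|x-z\|^2.$$

It is nonnegative by the assumption on $\gamma$, because

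$$\|Az\|^2\le\tfrac32\|Ax\|^2+3\|A\|^2\|x-z\|^2,\qquad
\|Gx\|^2\le2\|Gz\|^2+2\|G\|^2\|x-z\|^2.$$

The sum is thus jointly convex in $(x,z)$, and its minimum over $z$ is convex in $x$.

By (5), $\Phi^\gamma-\gamma\|\cdot\|^2$ is an infimum of affine functions. Hence $f(\cdot,y)-(\|A\|^2+\beta\gamma)\|\cdot\|^2$ is concave. A convex function with this property is differentiable, and its gradient has the stated Lipschitz constant. This proves (i).

Since $0\le\Phi^\gamma\le\Phi$, we have $f\ge0$ and $f(x,Ax)=0$ on $\Sigma_k$. This proves (ii).

For (iii), put $u=\mathcal X(y)-\mathcal X(y')$. By (i),

$$f(\mathcal X(y'),y)-f(\mathcal X(y),y)\ge Q(u)/2.$$

Adding the same inequality with $y$ and $y'$ exchanged gives

$$Q(u)\le2(Au)^T(y-y')\le2\sqrt{2Q(u)}\,\|y-y'\|.\qquad\square$$

**Proof of Lemma 2.** Sort the entries of $u$ by decreasing modulus, and split $u=u^0+u^1+\cdots$ into consecutive blocks of $s$ entries. With $b=\|u\|_1/\sqrt s$, we have $\sum_{j\ge1}\|u^j\|\le b$. Hence

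$$\|u\|\le\sqrt2\,\|Au^0\|+b\le\sqrt2\,\|Au\|+(1+\sqrt3)\,b.$$

Squaring gives (6), since $2(1+\sqrt3)^2<15$. $\square$

**Proof of Theorem 3.** We use two standard facts about Gaussian matrices [10, Chapter 9], in which $C_1,c>0$ are absolute constants.

- If $q\ge C_1s\ln(ep/s)$, then $\mathrm{RIP}(s)$ holds with probability at least $1-2e^{-cq}$.
- If $q\le p$, then $\|A\|^2\le9p/q$ with probability at least $1-e^{-p/2}$.

Take $s=\lceil180k\Lambda\rceil$. For $C$ large, $k\le s\le p$ and $q\ge C_1s\ln(ep/s)$. So Lemma 2 applies. Moreover,

$$\beta\gamma=18.75\,p/q\ge2\|A\|^2+\beta.$$

By Theorem 2, the modulus of strong convexity is at least $\beta$. The condition number is therefore at most $2(\|A\|^2+\beta\gamma)/\beta\le888p/q$. $\square$

**Example 2 (Detail).** Put $L=\ell(x)$. For $i\in L^c$, the variable $x_i^L-x_i$ is centered Gaussian with variance at most $2\sigma^2$. For $i\in L$, the variable $v_i=2(Ae_i)^T(y-Ax^L)$ is centered Gaussian with variance at most $6\sigma^2$. With probability at least $1-1/p$, none of these $p$ variables exceeds $2\sqrt{\ln p}$ standard deviations in modulus. Conditions (a) and (b) follow, because $83-2\sqrt2>80$ and $2\sqrt6<80/16$.

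**Proof of Proposition 1.** Exactness gives $\nabla\Phi=0$ on $\Sigma_k$. So the gradient of $f(\cdot,0)$ vanishes at $0$ and equals $g_i=2A^TAe_i$ at $e_i$.

Let $m$ be the modulus of strong convexity, $M$ the Lipschitz constant of the gradient, and $\kappa=M/m$. By [14, Theorem 2.1.12],

$$g_i^Te_i\ge\frac{mM+\|g_i\|^2}{m+M}\ge\frac{2\sqrt\kappa}{1+\kappa}\|g_i\|,$$

and in particular $g_i\ne0$. Let $P$ be the orthogonal projection onto the range of $A^T$. Its trace is at most $q$, so $\|Pe_i\|^2\le q/p$ for some $i$. For this index,

$$g_i^Te_i=g_i^TPe_i\le\sqrt{q/p}\,\|g_i\|.$$

Hence $4p/q\le(1+\kappa)^2/\kappa\le\kappa+3$.

If $\nabla\Phi$ were differentiable at $0$, its differential would vanish, since $\nabla\Phi=0$ on every coordinate axis. The Hessian of $f$ at $0$ would then be the singular matrix $2A^TA$, contradicting strong convexity. $\square$

**Proof of Lemma 3.** Continuity and convexity along $\ker A$ follow from the convexity of $\|A\cdot\|^2+\Phi$.

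Fix a support of size $k$ and a sign pattern. Let $O$ be the convex set of corresponding vectors whose nonzero entries exceed $\lambda_0$ in modulus. For $x,x'\in O$, exactness gives

$$|\Phi(x)-\Phi(x')|\le\|A(x-x')\|^2.$$

So $\Phi$ is constant on $O$. Uniqueness of the minimizer then makes $A$ injective on the span of $O$.

Let $x\in\Sigma_k$, and choose a set of $k$ indexes containing its support. Within this set, replace each entry with $|x_i|\le\lambda_0$ by a random variable with values $\pm(\lambda_0+1)$ and mean $x_i$. The resulting vector $X$ takes its values in the finitely many sets $O$, and $\|X-x\|$ is bounded independently of $x$. Jensen's inequality gives

$$\Phi(x)\le\mathbb E\,\Phi(X)+\mathbb E\|A(X-x)\|^2.$$

Thus $\Phi$ is bounded above on $\Sigma_k$.

Finally, every $x\in\mathbb R^p$ is a convex combination of the points $\pm\|x\|_1e_i$. Therefore

$$\Phi(x)\le\sup_{\Sigma_k}\Phi+\|A\|^2\|x\|_1^2.\qquad\square$$

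**Proof of Proposition 2.** By symmetry, $\Phi$ is convex along every signed permutation of a vector of $\ker A$. We call such directions *admissible*. Put

$$M(\rho)=\max\Big\{0,\ \max_{\|x\|_1\le\rho}\Phi(x)\Big\}.$$

We will prove that

$$M(\rho)\le\tfrac1{10}M(3\rho),\qquad\forall\rho>0.\tag{10}$$

Iterating (10) gives $M(\rho)\le10^{-n}C(1+9^n\rho^2)$ for every $n$, hence $M(\rho)=0$, as required. To prove (10), we may assume that $M(\rho)>0$. Write $M'=M(3\rho)$.

*Step 1: a maximizer supported in $I$.* Among the maximizers of $\Phi$ on $\{\|x\|_1\le\rho\}$, let $h^0$ have the smallest support. Suppose that this support has at least $q+2$ elements. Then it carries a nonzero $u\in\ker A$ with $\sum_i\operatorname{sign}(h_i^0)u_i=0$.

The line $h^0+\tau u$ meets a closed orthant containing $h^0$ in a bounded segment. The $\ell_1$ norm is constant on this segment, and $h^0$ lies in its relative interior. By convexity, both endpoints are also maximizers. They have smaller support, which is a contradiction. By symmetry, we may thus assume that $h^0\ge0$ and that $h^0$ is supported in $I$.

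*Step 2: an auxiliary maximization.* Let $h$ range over the nonnegative vectors supported in $I$ with $\|h\|_1=\|h^0\|_1$. Let $w$ range over the probability simplex of $\mathbb R^N$. Put

$$t=\frac{\rho}{20D},\qquad x(h,w)=h+t\sum_jw_jv^j,\qquad S(w)=-\sum_jw_j\ln w_j.$$

Then $\|x(h,w)\|_1\le3\rho$. Let $g(\tau)=\tau^2$ on $[0,\rho/k]$, and extend $g$ by its tangent line for $\tau>\rho/k$. This function is convex, and $0\le g(\tau)\le2\rho\tau/k$. Define

$$J(h,w)=\Phi(x(h,w))+\frac{4M'}{\ln N}\Big[\frac1{t^2}\sum_{i\in I}g(h_i)+S(w)-\ln N\Big].$$

By (7),

$$\frac{4M'}{t^2\ln N}\sum_{i\in I}g(h_i)\le\frac{3200\,D^2}{k\ln N}M'\le\frac{M'}{20}.\tag{11}$$

Let $w^0$ be the uniform vector. Since $N$ is even, $u^0=(t/N)\sum_j(-1)^jv^j$ belongs to $\ker A$. Symmetry gives $\Phi(h^0\pm u^0)=\Phi(x(h^0,w^0))$. Convexity along $u^0$ then yields

$$J(h^0,w^0)\ge\Phi(h^0)=M(\rho).$$

Let $(h,w)$ maximize $J$. It remains to show that $J(h,w)\le M'/10$.

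*Step 3: either some $w_j>1/2$, or $h\in\Sigma_k$.* Suppose that neither holds. Since $h$ has more than $k$ positive entries, there are distinct $a,b\in I$ with $0<h_a<\rho/k$ and $h_b>0$. Since all $w_j\le1/2$, the support of $w$ splits into two groups whose masses $W_+$ and $W_-$ lie in $[1/4,3/4]$.

Put $\eta_j=\pm w_j/(2W_\pm)$ on these groups, and $\eta_j=0$ elsewhere. Then $\sum_j\eta_j=0$ and $\sum_j|\eta_j|=1$. The point

$$\big(h+\tau t(e_a-e_b),\ w+\tau\eta\big)$$

is feasible for small $|\tau|$. Along this path, $x(h,w)$ moves in the direction $e_a-e_b+\sum_j\eta_jv^j$. This direction is admissible, because it is a signed permutation of

$$e_1-e_2-\sum_j|\eta_j|v^j\in\ker A.$$

So the term $\Phi$ in $J$ is convex in $\tau$, and so is $g(h_b-\tau t)$. The second derivative at $\tau=0$ of $t^{-2}g(h_a+\tau t)+S(w+\tau\eta)$ is

$$2-\sum_{w_j>0}\frac{\eta_j^2}{w_j}=2-\frac1{4W_+W_-}\ge\frac23.$$

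Thus $J$ is strictly convex in $\tau$ near $0$, contradicting maximality.

*Step 4: the case $w_j>1/2$.* Since $N\ge16$,

$$S(w)\le\ln2+\tfrac12\ln N\le\tfrac34\ln N.$$

Using (11), we get $J(h,w)\le M'+M'/20-M'=M'/20$.

*Step 5: the case $h\in\Sigma_k$.* Since $k\ge2$, we can choose distinct $a,b\in I$ such that $h'=h+t(e_a-e_b)$ belongs to $\Sigma_k$. The direction

$$u=t\Big(\sum_jw_jv^j-e_a+e_b\Big)$$

is admissible, and $x(h,w)=h'+u$. Since $D\ge2$,

$$\|h'+20u\|_1\le\rho+38t+20tD\le3\rho.$$

Consequently,

$$\Phi(x(h,w))\le\tfrac{19}{20}\Phi(h')+\tfrac1{20}\Phi(h'+20u)\le\frac{M'}{20}.$$

Together with (11) and $S(w)\le\ln N$, this gives $J(h,w)\le M'/10$. $\square$

**Proof of Theorem 4.** We use the $\ell_1$-quotient property of Gaussian matrices, which goes back to Gluskin; see [20] and [10, Chapter 11]. It states that there are absolute constants $C_0,c_0>0$ such that, if $B$ is a $q\times n$ Gaussian matrix with $n\ge2q$, then with probability at least $1-e^{-c_0q}$ every $z\in\mathbb R^q$ can be written as

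$$z=Bv,\qquad\|v\|_1\le C_0\sqrt{\frac q{\ln(en/q)}}\,\|z\|.\tag{12}$$

*Claim.* There is an absolute constant $c_1>0$ such that, if $q\le c_1k\ln^2(ep/k)$, then $q<p$ and a Gaussian $A$ satisfies the assumptions on $A$ in Proposition 2 with probability at least $1-e^{-q}$.

Let $N$ be the largest even integer with $N^3+2\le p/q$. We have

$$\frac pq\ge\frac{p/k}{c_1\ln^2(ep/k)}.$$

For $c_1$ small, $N$ therefore exceeds any prescribed absolute constant, and $N\ge(ep/k)^{1/6}$.

Among the columns outside $I$, select $N$ disjoint batches, each made of $N$ disjoint groups of $Nq$ columns. By independence, every batch contains a group satisfying (12), except with probability at most $Ne^{-c_0qN}\le e^{-q}/2$. A chi-square tail bound gives $\|A(e_1-e_2)\|\le5$, except with probability at most $e^{-q}/2$.

Apply (12) to $z=A(e_1-e_2)$ in one good group of each batch. This yields $v^1,\dots,v^N$ with

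$$D=\max\Big\{2,\ 5C_0\sqrt{q/\ln N}\Big\}.$$

Since $q\le36c_1k\ln^2N$ and $N$ is large, the last inequality in (7) holds when $c_1$ is small enough. This proves the claim.

(i) Take $A$ as in the claim, and suppose that a symmetric $\Phi$ makes $f$ convex and exact. By Lemma 3, Proposition 2 applies after a constant is subtracted from $\Phi$. So $\Phi$ is bounded above on $\mathbb R^p$. A convex function bounded above on a line is constant. Hence $f$ is constant along $\ker A\ne\{0\}$, contradicting the uniqueness in Definition 1.

(ii) For any fixed $u$, Markov's inequality gives $\|Au\|^2\le3\|u\|^2$ with probability at least $2/3$. This event meets the event in the statement, so $\Phi+3\|\cdot\|^2$ is convex along $u$. It is therefore convex on $\mathbb R^p$.

Call a matrix *good* if $\Phi-\mu\|\cdot\|^2$ is convex along every vector of its kernel. By assumption, $A$ is good with probability at least $1/2$. Put $n=\lceil\log_2(32/\mu)\rceil$. Let $B$ be the Gaussian matrix obtained by stacking $n$ independent copies of $A$ and dividing by $\sqrt n$. It is good as soon as one copy is, hence with probability at least $1-\mu/32$.

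For every signed permutation $\Pi$, the matrix $B\Pi^{-1}$ has the same law as $B$. By Markov's inequality, with probability at least $3/4$, the fraction of $\Pi$ for which $B\Pi^{-1}$ is not good is at most $\mu/8$.

Let $\bar\Phi$ be the average of $\Phi\circ\Pi$ over all $\Pi$. Since

$$(1-\mu/8)\mu-3\mu/8\ge\mu/2,$$

on this event $\bar\Phi-\frac\mu2\|\cdot\|^2$ is convex along $\ker B$. The function $\bar\Phi$ is symmetric, and it inherits continuity and the two upper bounds of Lemma 3.

Suppose that $nq\le c_1k\ln^2(ep/k)$. Then some $B$ in this event also satisfies the claim, and Proposition 2 makes $\bar\Phi$ bounded above. This is incompatible with strong convexity on a line. Hence $nq>c_1k\ln^2(ep/k)$. The result follows from $n\le9\ln(2/\mu)$.

(iii) The class of matrices with $\mathrm{RIP}(s)$ is invariant under signed permutations of the columns. So the average $\bar\Phi$ also makes $f$ convex and exact for the whole class.

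For a large absolute constant $C_2$, a Gaussian matrix with $q=\lceil C_2s\ln(ep/s)\rceil$ rows has $\mathrm{RIP}(s)$ with probability greater than $1/2$. Since $1-e^{-q}>1/2$, part (i) forces

$$\lceil C_2s\ln(ep/s)\rceil>c_1k\ln^2(ep/k).\tag{13}$$

We also have $2s>k$. Otherwise, let $u$ be a unit vector with $2s$ equal nonzero entries. The orthogonal projection onto $u^\perp$ has $\mathrm{RIP}(s)$ and annihilates $u\in\Sigma_k$, contradicting Lemma 3. Hence $\ln(ep/s)\le2\ln(ep/k)$, and (13) gives the stated bound. $\square$
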